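# A short proof of the $O(1/k^{1.5})$ rate of fast dual proximal gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Fessler showed that their generalized fast dual proximal gradient (GFDPG) method, with backtracking, reduces the primal-dual gap of a strongly convex composite problem at rate $O(1/k^{1.5})$. We derive their theorem from two short lemmas, using only textbook convex analysis. The proof gives a smaller constant and dispenses with the extra proximal gradient step in the original statement. When the Lipschitz constant is known, one more inequality gives the same rate for the unmodified fast dual proximal gradient (FDPG) method.

## 1 Introduction

This paper gives a short proof of the main theorem of Kim and Fessler [1, Theorem 5.2], which concerns minimizing a strongly convex function plus a convex function through the dual problem. The analysis here works directly with the Lagrangian and the constraint residual, whereas [1] assembles the theorem from results on the proximal gradient map.

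The methods involved descend from Tseng's alternating minimization algorithm [2], a proximal gradient method for the dual. FDPG [3,4] accelerates it with FISTA [5], and Beck and Teboulle [3] obtained the primal rate $O(1/k)$ for FDPG. Nesterov [6] and Necoara and Patrascu [7] reached $O(1/k^{1.5})$ for linearly constrained problems by making the dual gradient small. Kim and Fessler [1] carried this to composite problems using their generalization of FISTA [8]. Related $O(1/k^{1.5})$ bounds on stationarity measures appear in [9,10,11]. Tran-Dinh [12] obtained $O(1/k^2)$ for averaged primal points, which differ from the points considered here.

The proof in [1] passes through seven intermediate statements. It also imports the primal form of the dual step [3], the basic FISTA inequalities [5], a reformulation of the algorithm and a rate estimate [8], and a descent inequality [13]. Four observations replace these ingredients.

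- The backtracking test is an upper bound on one value of the Lagrangian. The one-step inequality is then weak duality, and the primal form of the step is not needed.
- Both gaps are controlled by one residual, which is a difference of two points of a small ball.
- The auxiliary sequence can be defined from the iterates, so no equivalence of algorithms has to be established.
- The ordinary iterates already attain the stated constant. The extra step, its descent inequality and its boundedness can all be dropped.

The potential function and the boundedness argument in Lemma 4.2 are retained from [1, Section 7], and are proved here in full.

Section 2 sets up the two problems, and Section 3 recalls GFDPG and the theorem of [1]. Section 4 contains the proof. Section 5, which that proof does not use, extends the rate to FDPG. Section 6 gives a summary.

## 2 The primal and dual problems

### 2.1 The primal problem

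Let $f:\mathbb R^n\to(-\infty,+\infty]$ and $g:\mathbb R^m\to(-\infty,+\infty]$ be proper, closed and convex, with $f$ being $\sigma$-strongly convex for some $\sigma>0$. For an $m\times n$ matrix $A$, the problem and its constrained form are

$$\min_x\ \{H(x):=f(x)+g(Ax)\},\tag{P}$$

$$\min_{x,z}\ \{\tilde H(x,z):=f(x)+g(z)\ :\ Ax=z\}.\tag{P$'$}$$

The following assumption is used only for the gap of (P).

**Assumption 1.** The function $g$ has a subgradient at every point of $\mathbb R^m$, and all its subgradients have norm at most $\gamma_g<\infty$.

### 2.2 The dual problem

The Lagrangian and the dual function are

$$\mathcal L(x,z;y):=\tilde H(x,z)-\langle y,Ax-z\rangle,\qquad q(y):=\inf_{x,z}\mathcal L(x,z;y)=-F(y)-G(y),$$

where $F(y):=f^*(A^\top y)$ and $G(y):=g^*(-y)$. As in [1], $q$ is assumed to have a maximizer $y_*$. Put $L_F:=\|A\|^2/\sigma$, and let $x(y)$ be the unique minimizer of $f(x)-\langle y,Ax\rangle$. The standard rules for conjugates [14, Theorems 23.5 and 25.1] give

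$$A^\top y\in\partial f(x(y)),\qquad \nabla F(y)=Ax(y),\qquad -z\in\partial G(y)\iff G(y)=-g(z)-\langle y,z\rangle.\tag{2.1}$$

Thus $q(y)=\mathcal L(x(y),z;y)$ whenever $-z\in\partial G(y)$. In terms of the *residual* $r:=Ax(y)-z$, this gives

$$\tilde H(x(y),z)-q(y)=\langle y,r\rangle,\qquad H(x(y))-q(y)\le\langle y,r\rangle+\gamma_g\|r\|.\tag{2.2}$$

The second relation uses Assumption 1, in the form $g(z+r)\le g(z)+\gamma_g\|r\|$.

## 3 The generalized fast dual proximal gradient method

### 3.1 The dual proximal gradient step

For $L>0$ and $w\in\mathbb R^m$, let $p_L(w)$ be the minimizer over $y$ of

$$Q_L(y,w):=F(w)+\langle y-w,\nabla F(w)\rangle+\frac L2\|y-w\|^2+G(y).$$

The optimality condition for $y=p_L(w)$ reads

$$-z\in\partial G(y),\qquad\text{where } z:=Ax(w)+L(y-w).\tag{3.1}$$

We call $L$ *accepted at $w$* if $-q(y)\le Q_L(y,w)$ for this $y$. Every $L\ge L_F$ is accepted, and backtracking may accept smaller values.

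### 3.2 GFDPG and its known bound

> **GFDPG with backtracking** [1]
>
> Input: $L_0>0$, $y_0=w_0$, and $t_0=T_0\in(0,1]$. For $k\ge1$:
>
> 1. Pick $L_k\ge L_{k-1}$ accepted at $w_{k-1}$, and set $y_k=p_{L_k}(w_{k-1})$.
> 2. Pick $t_k>0$ with $t_k^2\le T_k:=T_{k-1}+t_k$.
> 3. Set $w_k=y_k+\dfrac{t_k}{t_{k-1}T_k}\Big[(T_{k-1}-t_{k-1})(y_k-y_{k-1})+(t_{k-1}^2-T_{k-1})(y_k-w_{k-1})\Big]$.

FDPG is the case $t_k^2=T_k$ for all $k\ge0$. We write $z_k$ for the vector (3.1) of step $k$, and set

$$r_k:=Ax(y_k)-z_k,\qquad R:=\|y_0-y_*\|,\qquad c_a:=\frac{a\sqrt6}{\sqrt{a-2}}.$$

The theorem of Kim and Fessler [1, Theorem 5.2] is the following. Let $t_k=(k+a)/a$ with $a>2$, let $L_k'$ be accepted at $y_k$, and let $Y_k:=\{y_1,\dots,y_k,p_{L_k'}(y_k)\}$. Then

$$\min_{y\in Y_k}\{\tilde H(x(y),z(y))-q(y)\}\le c_a(L_k'+L_F)(R+\|y_*\|)\frac{R}{k^{1.5}},\tag{3.2}$$

and under Assumption 1,

$$\min_{y\in Y_k}\{H(x(y))-q(y)\}\le c_a(L_k'+L_F)(R+\|y_*\|+\gamma_g)\frac{R}{k^{1.5}}.\tag{3.3}$$

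Two conventions are implicit in [1]. First, $z(y)$ is the vector (3.1) of the step that produced $y$, as in [1, Lemma 4.2]. Second, the extra step continues the backtracking, so that $L_k'\ge L_k$. The Appendix shows that the statement becomes false if either convention is simply omitted.

## 4 Rate of convergence of the primal-dual gap

### 4.1 Preliminaries

By (2.2), it suffices to find a bounded iterate with a small residual. The first lemma concerns a single step.

**Lemma 4.1.** *Let $L$ be accepted at $w$. Put $y=p_L(w)$, $d=y-w$, $z=Ax(w)+Ld$ and $r=Ax(y)-z$. Then*

$$\frac2L\big(q(u)-q(y)\big)\le 2\langle u-w,d\rangle-\|d\|^2\qquad\text{for all }u\in\mathbb R^m,\tag{4.1}$$

$$\|r\|\le\max\{L,L_F\}\,\|d\|.\tag{4.2}$$

*Proof.* The affine function $\ell(u):=\mathcal L(x(w),z;u)$ majorizes $q$ and has gradient $Ld$. By (2.1) and (3.1), $Q_L(y,w)=-\ell(y)+\frac L2\|d\|^2$. Since $\ell(y)=\ell(w)+L\|d\|^2$, acceptance means

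$$\ell(w)\le q(y)-\frac L2\|d\|^2.\tag{4.3}$$

Now $q(u)\le\ell(u)=\ell(w)+L\langle u-w,d\rangle$ gives (4.1).

Let $M:=\max\{L,L_F\}$ and $\Delta:=Ax(y)-Ax(w)$. By (2.1) and the strong monotonicity of $\partial f$,

$$\langle\Delta,d\rangle\ge\sigma\|x(y)-x(w)\|^2\ge\|\Delta\|^2/M.$$

Hence $\Delta$ lies in the closed ball with center $\frac M2d$ and radius $\frac M2\|d\|$. So does $Ld$. Their difference is $r$, which proves (4.2). ∎

The second lemma sums (4.1) along the iterations.

**Lemma 4.2.** *For GFDPG, put $d_i:=y_{i+1}-w_i$. Then for every $k\ge1$,*

$$\sum_{i=0}^{k-1}(T_i-t_i^2)\|d_i\|^2\le R^2\qquad\text{and}\qquad\|y_k-y_*\|\le R.$$

*Proof.* Set $T_{-1}:=0$ and define $s_i$ by

$$T_iw_i=T_{i-1}y_i+t_is_i.\tag{4.4}$$

Then $s_0=y_0$. Moreover $s_{i+1}=s_i+t_id_i$, because the update of $w_{i+1}$ gives

$$t_is_{i+1}=t_iy_{i+1}+T_{i-1}(y_{i+1}-y_i)+(t_i^2-T_i)d_i=T_iw_i-T_{i-1}y_i+t_i^2d_i.$$

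Let $e_0:=0$, and let $e_i:=2T_{i-1}(q(y_*)-q(y_i))/L_i\ge0$ for $i\ge1$. For the step from $w_i$, add $t_i$ times (4.1) at $u=y_*$ and, if $i\ge1$, $T_{i-1}$ times (4.1) at $u=y_i$. Using $L_i\le L_{i+1}$ on the left and (4.4) on the right, we get

$$\begin{aligned}e_{i+1}-e_i&\le2t_i\langle y_*-s_i,d_i\rangle-T_i\|d_i\|^2\\&=\|s_i-y_*\|^2-\|s_{i+1}-y_*\|^2-(T_i-t_i^2)\|d_i\|^2.\end{aligned}\tag{4.5}$$

Summing proves the first claim. It also shows that every $s_i$ lies in the closed ball $B$ of radius $R$ about $y_*$.

If $y_i\in B$, then $w_i\in B$ by (4.4). At $u=y_*$, the left side of (4.1) is nonnegative and the right side equals $\|w_i-y_*\|^2-\|y_{i+1}-y_*\|^2$, so $y_{i+1}\in B$. Since $y_0\in B$, the second claim follows. ∎

### 4.2 GFDPG with rate $O(1/k^{1.5})$

The two lemmas yield the main theorem.

**Theorem 4.1.** *Run GFDPG with $t_i=(i+a)/a$, where $a>2$. For $k\ge1$, let $j\in\{1,\dots,k\}$ minimize $\|y_j-w_{j-1}\|$, and put*

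$$\varepsilon_k:=c_a\max\{L_k,L_F\}\frac{R}{k^{1.5}}.$$

*Then $\|r_j\|\le\varepsilon_k$ and*

$$\tilde H(x(y_j),z_j)-q(y_j)\le(R+\|y_*\|)\,\varepsilon_k.\tag{4.6}$$

*Under Assumption 1, also*

$$H(x(y_j))-q(y_j)\le(R+\|y_*\|+\gamma_g)\,\varepsilon_k.\tag{4.7}$$

*Proof.* Here $T_i=(i+1)(i+2a)/(2a)$, so

$$2a^2(T_i-t_i^2)=(a-2)i^2+a(2a-3)i\ge(a-2)\,i(i+2).$$

For $k\ge2$ we have $\sum_{i=0}^{k-1}i(i+2)=k(k-1)(2k+5)/6\ge k^3/3$. The weights in Lemma 4.2 therefore sum to at least $k^3/c_a^2$, and

$$\|y_j-w_{j-1}\|\le c_aR/k^{1.5}.$$

This also holds for $k=1$, since $\|y_1-y_0\|\le2R\le c_aR$. Now (4.2) and $L_j\le L_k$ give $\|r_j\|\le\varepsilon_k$. Insert this and $\|y_j\|\le R+\|y_*\|$ into (2.2). ∎

Since $y_j\in Y_k$ and $\max\{L_k,L_F\}\le L_k'+L_F$, **Theorem 4.1 proves (3.2) and (3.3).** This deduction needs only $L_k\le L_k'+L_F$, so it also covers every accepted $L_k'$ when $L_k\le L_F$. By weak duality, (4.7) bounds the primal error $H(x(y_j))-\min H$ as well.

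**Remark 4.1.** Theorem 4.1 gives both bounds at one computable index. For the constant choice $L_k=L_k'=L_F$, its bounds are half those of (3.2) and (3.3).

**Remark 4.2.** Inequality (4.1) is due to Beck and Teboulle [5, Lemma 2.3], and the identification of its affine model with the Lagrangian appears in [12]. For $L\ge L_F$, inequality (4.2) is the familiar nonexpansiveness of a gradient step; see [11, Theorem 3.1]. The formula for $T_i-t_i^2$ is in [8]. Kim and Fessler note in [1, (7.5)] that omitting the extra step gives a looser bound on the step length. The count above shows that the constant $c_a$ survives this omission.

## 5 FDPG with rate $O(1/k^{1.5})$

The weights $T_i-t_i^2$ vanish for FDPG. When $L\ge L_F$, however, strong convexity can replace the acceptance test, and the residual then enters the sum directly with weight $T_i$.

**Theorem 5.1.** *Run GFDPG with any admissible $\{t_i\}$ and with $L_1\ge L_F$. For $k\ge1$, let $j\in\{1,\dots,k\}$ minimize $\|r_j\|$. Then the conclusions of Theorem 4.1 hold with*

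$$\varepsilon_k:=L_kR\,\Big(\sum_{i=0}^{k-1}T_i\Big)^{-1/2}.$$

*Proof.* Use the notation of Lemma 4.1, with $L\ge L_F$. The function $\mathcal L(\cdot,z;w)$ is $\sigma$-strongly convex with minimizer $x(w)$, and $\Delta=r+Ld$. Hence

$$\begin{aligned}\ell(w)&\le\mathcal L(x(y),z;w)-\frac\sigma2\|x(y)-x(w)\|^2\\&\le q(y)+\langle d,r\rangle-\frac1{2L}\|r+Ld\|^2=q(y)-\frac L2\|d\|^2-\frac1{2L}\|r\|^2.\end{aligned}\tag{5.1}$$

Using (5.1) in place of (4.3) subtracts $\|r\|^2/L^2$ from the right side of (4.1), and therefore $T_i\|r_{i+1}\|^2/L_{i+1}^2$ from the right side of (4.5). Summing gives $\sum_{i=0}^{k-1}T_i\|r_{i+1}\|^2\le L_k^2R^2$, so $\|r_j\|\le\varepsilon_k$. The gap bounds follow from (2.2) as before. ∎

For $t_i=(i+a)/a$ with $a\ge2$, we have $T_i\ge(i+1)^2/(2a)$, so $\varepsilon_k\le\sqrt{6a}\,L_kR/k^{1.5}$. For FDPG, $T_i=t_i^2\ge(i+2)^2/4$, so $\varepsilon_k\le\sqrt{12}\,L_kR/k^{1.5}$.

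**Remark 5.1.** Footnote 3 of [1] asks whether FDPG reduces the proximal gradient norm faster than $O(1/k)$. For constant $L_k=L\ge L_F$, the answer is yes for the best iterate. Indeed, $y_j$ and $p_L(y_j)$ are the images of $y_j-z_j/L$ and $y_j-Ax(y_j)/L$ under the nonexpansive proximal map of $G/L$. Therefore

$$\|p_L(y_j)-y_j\|\le\|r_j\|/L\le\sqrt{12}\,R/k^{1.5}.$$

The corresponding bounds for FISTA in [9,10] require $L>L_F$.

**Remark 5.2.** With $q(w)$ in place of $\ell(w)$, inequality (5.1) is the known refined descent property of the proximal gradient step. See Chen and Zhang [11, Theorem 3.2 and its proof], who trace it to [15] and also point to [16]. Keeping $\ell(w)$ is what lets the extra term pass through the accelerated sum.

## 6 Conclusions

The $O(1/k^{1.5})$ primal-dual gap bounds for GFDPG with backtracking follow from weak duality, strong monotonicity and one telescoping sum. They hold at an ordinary iterate, with $\max\{L_k,L_F\}$ in place of $L_k'+L_F$. When all $L_k\ge L_F$, FDPG has the same rate.

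## 7 Appendix

Both examples take $m=n=1$, $A=1$ and $f(x)=x^2/2$, so that $L_F=1$ and $x(y)=y$.

### 7.1 The choice of $z(y)$

Let $g(z)=z$. Then every point of $Y_k$ equals $-1$, and every real $z$ minimizes $g(z)+yz$ at $y=-1$. The gap in (3.2) equals $z+1$, which can be arbitrarily large. So (3.2) cannot hold for an arbitrary minimizer $z(y)$.

### 7.2 The choice of $L_k'$

Let $g(z)=|z|$, so that $y_*=0$ and $\gamma_g=1$. For $|y|<1$ we have $z(y)=0$, and the two gaps are $y^2$ and $y^2+|y|$. Take $y_0=1/2$, $L_k'=2$ and $L_i=L\ge1$ for all $i$. All these values are accepted.

The right sides of (3.2) and (3.3) do not depend on $L$, and we fix $k$ so large that both are below $1/16$. As $L\to\infty$, the points $y_1,\dots,y_k$ tend to $1/2$ and $p_2(y_k)$ tends to $1/4$. Both left sides then have limits of at least $1/16$, so both bounds fail for large $L$. Some condition linking $L_k'$ to $L_k$ is therefore necessary.
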